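\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{A Sharp Threshold for Rank Recovery by Randomly Initialized Alternating Iteratively Reweighted Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A matrix of unknown rank is often factorized by starting with too many columns and letting a column-sparsity penalty remove the surplus. We determine when the alternating iteratively reweighted least squares (AIRLS) algorithm of Giampouras, Rontogiannis and Koutroumbas finds the rank in this way from a Gaussian initialization. The results cover Gaussian denoising and Gaussian sensing of $n\times n$ matrices as $n\to\infty$, with fixed rank $r$, a fixed number of columns and bounded condition number. Let the smoothing constant be small, and let the regularization weight be a large constant multiple of the level set by the noise. Then there is a sharp threshold at spectral signal-to-noise ratio $n^{(\frac12\log\varphi+o(1))/\log\log n}$, where $\varphi$ is the golden ratio. Below it, with high probability, all columns vanish, for any initialization scale up to that of the signal. Above it, a start at the scale of the noise leaves exactly $r$ columns and an error of the order of the noise. In sensing, this tuning therefore needs $n^{1+(\log\varphi+o(1))/\log\log n}$ measurements. The threshold comes from a race between the geometric growth of the signal inside the columns and a Fibonacci decay of the columns themselves. We also prove that a large smoothing constant removes the loss: $O(n)$ measurements then suffice.
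\end{abstract}}
\maketitle

\section{Introduction}
Matrix factorization represents a low-rank matrix as a product $UV^T$ of two thin factors, whose number of columns must be chosen before the rank is known. A common remedy is to take this number too large and to penalize the columns, so that the unnecessary ones disappear during the minimization. Automatic relevance determination \cite{tan} works in this way, as do group-sparse formulations of the Schatten-$p$ quasi-norm \cite{fan,gvrh} and column $\ell_{2,0}$ models \cite{lbt,hegu}. Giampouras, Rontogiannis and Koutroumbas \cite{grk} proposed a particularly simple method of this kind, called AIRLS. It alternates two ridge regressions whose weights are the inverse norms of the current columns.

The purpose of such a method is to end with the right number of columns. The analysis in \cite{grk} concerns convergence to stationary points, which does not settle this, because the zero matrix is typically a local minimizer. The follow-up \cite{gvrh} addresses poor local minima by adding rank-one updates to the algorithm. The closest recovery guarantee known to us is that of Rajaraman et al.\ \cite{raj}. They show that thresholding the columns of an approximate second-order stationary point of a smoothed group-lasso objective leaves exactly $r$ columns in symmetric matrix sensing. Random initialization is understood for some unpenalized methods. Lee and St\"oger \cite{ls} prove that rank-one alternating least squares succeeds with $n\,\mathrm{polylog}(n)$ Gaussian measurements, and St\"oger and Soltanolkotabi \cite{ss} show that gradient descent from a small start first behaves like a power method. None of these results says how many columns AIRLS returns.

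We answer this question for square matrices of fixed rank and bounded condition number, with a fixed number of columns, a nearly isometric measurement operator, and noise whose spectrum is spread out. Let $\rho$ be the ratio of the weakest signal singular value to the largest noise singular value. Let the regularization weight $\lambda$ be a large constant multiple of the level set by the noise, and let the smoothing constant $\eta$ be small. Two processes then compete.
\begin{itemize}
\item A random column has correlation about $n^{-1/2}$ with the signal. As in a power method, each update multiplies this correlation by about $\rho$. The signal becomes visible after about $\log n/(2\log\rho)$ updates.
\item Until then, the columns see only noise, and the penalty shrinks them. Since the weights couple the two factors, successive norms obey $\zeta_{t+1}\approx\zeta_t\zeta_{t-1}/\lambda$, and their logarithms follow the Fibonacci recursion. After about $\log_\varphi\log\rho$ updates, with $\varphi=(1+\sqrt5)/2$, the columns are too small for the signal to revive them.
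\end{itemize}
Theorem 1 shows that the faster process decides the outcome. If the decay wins, the output is zero, for any initialization scale up to that of the signal. If the signal wins, a start at the scale of the noise ends with exactly $r$ columns. The transition occurs at
\[
\rho=n^{(\frac12\log\varphi+o(1))/\log\log n},
\]
which exceeds every power of $\log n$.

Superlinear decay of unwanted components is a known advantage of nonconvex reweighting \cite{ddfg,ks}. Here the same decay limits what the algorithm can detect. Theorem 2 shows that this limit disappears when $\eta$ is raised to $\lambda^{1/3}$. It has been observed before that reweighted least squares benefits from generous smoothing \cite{cy,kramer}, and mildly concave penalties are known to have benign stationary points \cite{lw}. Theorem 2 is in that spirit and uses standard tools. Theorem 1 is the main contribution.

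Section 2 formulates the problem. Section 3 describes the algorithm and its limit points. Section 4 contains the two theorems, and Section 5 applies them to Gaussian denoising and sensing. The longer proofs are in the Appendix.

\section{Low-rank matrix factorization with column sparsity}
Let $\cA:\R^{n\times n}\to\R^m$ be linear and let $b\in\R^m$ be the data. Let $U,V\in\R^{n\times d}$ have columns $u_i,v_i$, where $1\le r\le d\le n$. For $\lambda,\eta>0$, the cost function of \cite{grk} is, up to an additive constant,
\begin{equation}\label{cost}
f(U,V)=\tfrac12\|\cA(UV^T)\|_2^2-\langle Y,UV^T\rangle+\lambda\sum_{i=1}^d w_i,
\qquad w_i=\sqrt{\|u_i\|_2^2+\|v_i\|_2^2+\eta^2},
\end{equation}
where $Y=\cA^*(b)$. In \emph{denoising}, $\cA$ is the identity $\cI$ and $Y$ is the observed matrix. Column $i$ is called \emph{active} if $(u_i,v_i)\ne0$.

We write $s_1\ge s_2\ge\cdots$ for singular values, $\|\cdot\|$ for the spectral norm, and $Y_{[r]}$ for a best rank-$r$ approximation of $Y$. The signal level, the noise level and their ratio are
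\[
\sigma=s_r(Y),\qquad \nu=s_{r+1}(Y),\qquad \rho=\sigma/\nu .
\]

{\it Assumption 1: There is $\delta\le1/(2\sqrt d)$ such that, for all $X,X'$ of rank at most $d$,
\begin{equation}\label{rip}
|\langle\cA(X),\cA(X')\rangle-\langle X,X'\rangle|\le\delta\|X\|_F\|X'\|_F .
\end{equation}
In addition, one of the following holds: a) $\cA=\cI$ and $Y$ is invertible, or b) the quadratic form $\|X\|_F^2-\|\cA(X)\|_2^2$ is nondegenerate on the matrices supported on the first $d$ columns, and also on those supported on the first $d$ rows.}

Inequality (\ref{rip}) is a restricted isometry property. It gives
\begin{equation}\label{op}
\|(\cI-\cA^*\cA)(X)\|\le\delta\|X\|_F\qquad\text{if }\mathrm{rank}(X)\le d .
\end{equation}
Conditions a) and b) are generic, and are used only to show that saddle points are avoided. For the threshold we consider a sequence of problems with $n\to\infty$, subject to the next assumption.

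{\it Assumption 2: The numbers $r$, $d$ and $\kappa\ge1$ are fixed, and
\[
s_1(Y)\le\kappa\sigma,\qquad s_{\lfloor n/2\rfloor}(Y)\ge\nu/\kappa>0,\qquad \delta\le\kappa/\rho .
\]}

{\it Remark 1: These conditions say that the signal is well conditioned, that the noise occupies many directions, and that the distortion caused by $\cA$ is at most of the order of the noise. Section 5 verifies both assumptions in the Gaussian models.}

\section{The minimization algorithm}
Put $\cB(X)=Y+(\cI-\cA^*\cA)(X)$ and $D_{(U,V)}=\mathrm{diag}(1/w_1,\dots,1/w_d)$. One iteration of AIRLS consists of the two updates
\begin{equation}\label{airls}
\begin{aligned}
U_{k+1}&=\cB(U_kV_k^T)\,V_k\,\big(V_k^TV_k+\lambda D_{(U_k,V_k)}\big)^{-1},\\
V_{k+1}&=\cB(U_{k+1}V_k^T)^T\,U_{k+1}\,\big(U_{k+1}^TU_{k+1}+\lambda D_{(U_{k+1},V_k)}\big)^{-1}.
\end{aligned}
\end{equation}
For $\cA=\cI$ this is the denoising algorithm of \cite{grk}. In general it is their matrix completion algorithm with $\cA^*\cA$ in place of the sampling operator. We keep all $d$ columns during the run and count the active columns of the limit.

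We call $(U,V)$ a \emph{second-order point} if $\nabla f=0$ and $\nabla^2f\succeq0$ there. The first lemma adapts the convergence theory of \cite{ama} and the saddle avoidance argument of \cite{lee}. Some care is needed because (\ref{airls}) is not an invertible map.

{\it Lemma 1: Under Assumption 1, no update increases $f$, and the iterates converge to a stationary point. For Lebesgue-almost every $(U_0,V_0)$, the limit is a second-order point.}\\
{\it Proof:} See Appendix.

Second-order points are described by the function
\[
g(x)=x+\frac{\lambda}{\sqrt{2x+\eta^2}},\qquad x\ge0 .
\]

{\it Lemma 2: Under Assumption 1, let $(U,V)$ be a second-order point, $X=UV^T$ and $B=\cB(X)$. Then:
\begin{enumerate}
\item The active $u_i$ are orthogonal, so are the active $v_i$, and $x_i:=\|u_i\|_2^2=\|v_i\|_2^2$. In particular, the number of active columns equals $\mathrm{rank}(X)$.
\item Each active pair is a singular pair of $B$, with singular value $g(x_i)$.
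\item $\|X\|_F\le2\sqrt d\,s_1(Y)$ and $\|B-Y\|\le2\delta\sqrt d\,s_1(Y)$.
\item If some column is inactive, then $\|B-X\|\le\lambda/\eta$.
\end{enumerate}}
\noindent{\it Proof:} See Appendix.

\section{Rank recovery analysis}
\subsection{The threshold for a small smoothing constant}
In this subsection Assumptions 1 and 2 hold. The letter $C$ denotes constants that depend only on $r,d,\kappa$ and may change from line to line. The constant $K\ge3$ also depends only on $r,d,\kappa$, and is chosen last and sufficiently large. ``With high probability'' means with probability tending to one.

{\it Assumption 3: The parameters satisfy $\lambda\ge K\nu^{3/2}$ and $0<\eta\le\lambda/(K\sigma)$. The entries of $U_0$ and $V_0$ are independent $\mathcal N(0,c^2/n)$ variables, independent of the data.}

Thus $\eta$ may be arbitrarily small, and $c>0$ is the typical norm of an initial column. Define
\begin{equation}\label{margin}
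L=\log(3\rho),\qquad \Lambda=\log\frac{\lambda}{\nu^{3/2}},\qquad
\Delta_n=\log_\varphi\frac L\Lambda-\frac{\log n}{2L}.
\end{equation}
The first term of $\Delta_n$ measures the lifetime of a column. The second measures the time that it needs to find the signal.

For Lemmas 3--5 we normalize the problem. Dividing $b$ by $\nu$, the quantities $U,V,\eta,c$ by $\sqrt\nu$, and $\lambda$ by $\nu^{3/2}$ commutes with (\ref{airls}). So we take $\nu=1$ and $\sigma=\rho$. Rotating the two factors preserves (\ref{rip}) and the law of the initialization. So we also take $Y=\mathrm{diag}(\Sigma_1,\Sigma_2)$ with decreasing diagonal, where $\Sigma_1$ is $r\times r$.

List the factors in the order in which they appear: $Z_{-1}=U_0$, $Z_0=V_0$, $Z_1=U_1$, $Z_2=V_1$, and so on. Let $\zeta_t=\|Z_t\|_F$. Let the \emph{signal part} $S_t$ consist of the first $r$ rows of $Z_t$, and the \emph{noise part} $N_t$ of the remaining rows. With $W_t$ the diagonal matrix of the numbers $w_i$ of the pair $(Z_{t-1},Z_t)$, the algorithm reads
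\begin{equation}\label{rec}
Z_{t+1}=(Y+E_t)Z_tM_t,\qquad M_t=(Z_t^TZ_t+\lambda W_t^{-1})^{-1}.
\end{equation}
Here $E_t$ is bilinear in $(Z_{t-1},Z_t)$. By (\ref{op}) and $M_t\preceq W_t/\lambda$,
\begin{equation}\label{basic}
\|E_t\|\le\frac\kappa\sigma\,\zeta_{t-1}\zeta_t,\qquad
\|M_t\|\le\frac{\zeta_{t-1}+\zeta_t}{\lambda}+\frac1{K\sigma}.
\end{equation}

The matrix $E_t$ depends on the iterates and may be much larger than $n^{-1/2}$. The next lemma shows that it still cannot speed up the growth of the signal part.

{\it Lemma 3: Fix a constant $C_0\ge1$. Let $\cG_t$ be the set of initializations with $\zeta_{-1},\zeta_0\le2\sqrt d\,c$ and $\zeta_j\le C_0$ for $1\le j<t$. With high probability the following holds for all $0\le t\le\log n$: if the initialization lies in $\cG_t$, then
\[
\|S_t\|_F\le C^{t+1}\,c\,(1+c)^C\,\sigma^t\sqrt{\frac{\log n}{n}} .
\]}
{\it Proof:} See Appendix.

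Nor can $E_t$ hold the signal back. Put $a_t=\sigma^t/\sqrt n$, and let $\tau$ be the first $t\ge0$ with $a_t>\sigma^{-0.1}$.

{\it Lemma 4: Suppose that $\Delta_n\to+\infty$ and $1/\kappa\le c\le\kappa$. Then $\sigma\to\infty$ and $\lambda=\sigma^{o(1)}$. With high probability, $\zeta_{\tau-1}\le C$ and
\[
a_\tau\sigma^{-o(1)}\le s_r(S_\tau)\le\|S_\tau\|_F\le a_\tau\sigma^{o(1)},\qquad
\sigma^{-o(1)}\le s_d(N_\tau)\le\|N_\tau\|_F\le C .
\]}
{\it Proof:} See Appendix.

At most two further updates then capture the whole signal.

{\it Lemma 5: On the event of Lemma 4, once $Z_{\tau+2}$ has been computed, the cost satisfies
\begin{equation}\label{low}
f\le-\tfrac12\|Y_{[r]}\|_F^2+o(\sigma^2).
\end{equation}}
{\it Proof:} See Appendix.

We now state the main result, in the original units.

{\it Theorem 1: Let Assumptions 1--3 hold, and let $\Delta_n$ be given by (\ref{margin}).
\begin{enumerate}
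\item[a)] If $\Delta_n\to-\infty$ and $c\le\sqrt\sigma$, then $(U_k,V_k)\to(0,0)$ with high probability.
\item[b)] If $\Delta_n\to+\infty$ and $\sqrt\nu/\kappa\le c\le\kappa\sqrt\nu$, then with high probability $(U_k,V_k)$ converges to a pair $(U,V)$ with exactly $r$ active columns, and $\|UV^T-Y_{[r]}\|_F\le C\nu$.
\end{enumerate}}
\noindent{\it Proof:} See Appendix.

Equivalently, the outcome depends on whether $\log(\lambda/\nu^{3/2})$ is much larger or much smaller than $L\varphi^{-\log n/(2L)}$. The most favorable weights allowed by Assumption 3 are those with bounded $\Lambda$.

{\it Corollary 1: In the setting of Theorem 1, let $\lambda/\nu^{3/2}$ be bounded, and fix $0<\epsilon<\frac12\log\varphi$. Then
\[
\rho\le n^{(\frac12\log\varphi-\epsilon)/\log\log n}\ \Longrightarrow\ \Delta_n\to-\infty,
\qquad
\rho\ge n^{(\frac12\log\varphi+\epsilon)/\log\log n}\ \Longrightarrow\ \Delta_n\to+\infty .
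\]}
{\it Proof:} $\Delta_n$ increases with $L$. If $L\sim\alpha\log n/\log\log n$, then $\Delta_n/\log\log n\to1/\log\varphi-1/(2\alpha)$.

{\it Remark 2: The failure in part a) is caused by the dynamics. If $\Lambda$ is bounded and $\rho\to\infty$, however slowly, the balanced singular value factorization of $Y_{[r]}$ satisfies (\ref{low}). The proof of part b) then shows that every global minimizer of $f$ has exactly $r$ active columns.}

Taking $\lambda$ far below $\nu^{3/2}$ leads to the opposite error, since the algorithm then reports a component even in pure noise.

{\it Proposition 1: Let $\cA=\cI$, let $d$ and $\kappa$ be fixed, and let $Y$ be invertible with $s_{\lfloor n/2\rfloor}(Y)\ge\nu/\kappa$. Use the Gaussian initialization with $c=\sqrt\nu$. If $\lambda\le\nu^{3/2}/K$ and $\eta\le\sqrt\nu$, then with high probability the limit of $U_kV_k^T$ is nonzero.}\\
{\it Proof:} See Appendix.

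\subsection{A large smoothing constant}
When $\eta$ is large, small columns decay only geometrically, and the signal can revive them at any time. The next theorem needs neither Assumption 2 nor Assumption 3.

{\it Theorem 2: Let Assumption 1 hold, and put $\theta=\lambda/\eta$ and $e=2\delta\sqrt d\,s_1(Y)$. Suppose that
\[
\eta\ge\lambda^{1/3}\qquad\text{and}\qquad \nu+e<\theta<\sigma-e .
\]
Then, for almost every initialization, AIRLS converges to a pair with exactly $r$ active columns, and $\|UV^T-Y_{[r]}\|\le3\theta$.}\\
{\it Proof:} By Lemma 1 the limit is a second-order point. By Lemma 2, $s_{r+1}(B)<\theta<s_r(B)$. Since $\lambda\le\eta^3$, the function $g$ is strictly increasing, and $g(0)=\theta$. Every active column therefore belongs to a singular value of $B$ above $\theta$, so at most $r$ columns are active. If fewer were active, some column would be inactive, and $\theta\ge\|B-X\|\ge s_r(B)$ would follow. So exactly $r$ are active, and they are the leading singular pairs of $B$. Since $g(x)-x\le\theta$, we get $\|B-X\|\le\theta$. Hence $\|X-Y_{[r]}\|\le\theta+e+\nu\le3\theta$.

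{\it Remark 3: In denoising $e=0$. Any gap $\nu<\theta<\sigma$ is then enough, for every $r\le d\le n$, with the choice $\eta=\theta^{1/2}$ and $\lambda=\theta^{3/2}$.}

\section{Gaussian denoising and Gaussian sensing}
In this section $r$ and $d$ are fixed, $X_0$ is a deterministic rank-$r$ matrix with $s_1(X_0)/s_r(X_0)$ bounded, and $0<\epsilon<\frac12\log\varphi$ is fixed. The matrix $G$ is $n\times n$ with independent standard Gaussian entries. The initialization is Gaussian with scale $c$. Constants may now also depend on the fixed parameters of the model.

We use the following standard facts. With high probability, $s_j(G)=(2+o(1))\sqrt n$ for each fixed $j$, and $s_{\lfloor n/2\rfloor+r}(G)\ge0.8\sqrt n$ by the quarter-circle law. Adding a matrix of rank $r$ shifts singular values by at most $r$ positions.

\subsection{Denoising}
{\it Corollary 2: Let $Y=X_0+G/\sqrt n$. Let $\lambda$ be a sufficiently large constant, $c=1$ and $0<\eta\le1/(1+s_r(X_0))$. With high probability:
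\begin{enumerate}
\item[a)] if $s_r(X_0)\le n^{(\frac12\log\varphi-\epsilon)/\log\log n}$, AIRLS converges to zero;
\item[b)] if $s_r(X_0)\ge n^{(\frac12\log\varphi+\epsilon)/\log\log n}$, its limit has exactly $r$ active columns and $\|UV^T-X_0\|_F\le C$.
\end{enumerate}
Suppose instead that the nonzero singular values of $X_0$ are fixed, with $x=s_r(X_0)>1$. Take $\eta=\theta^{1/2}$ and $\lambda=\theta^{3/2}$ for a fixed $\theta\in(2,x+1/x)$. Then with high probability the limit has exactly $r$ active columns.}\\
{\it Proof:} We have $\delta=0$, and $Y$ is almost surely invertible. The facts above give $\nu=2+o(1)$, $\rho\asymp1+s_r(X_0)$ and Assumption 2. Also $\|Y_{[r]}-X_0\|\le2\|G\|/\sqrt n$, and this difference has rank at most $2r$. Parts a) and b) follow from Theorem 1 and Corollary 1. For fixed singular values with $x>1$, $s_r(Y)\to x+1/x$ in probability \cite{bgn}, so Theorem 2 applies.

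The condition $x>1$ is exactly the one under which $s_r(Y)$ separates from the noise spectrum \cite{bgn}.

\subsection{Sensing}
{\it Corollary 3: Let $\cA(X)_j=\langle A_j,X\rangle$, where the $A_j$ have independent $\mathcal N(0,1/m)$ entries. Let $\|X_0\|_F=1$ and $b=\cA(X_0)+\xi$, where $\xi\sim\mathcal N(0,\varsigma^2I/m)$ is independent and $\varsigma\ge0$ is fixed. Put $h=\sqrt{n/m}$, $c=\sqrt h$ and $\lambda=K_1h^{3/2}$, and assume $m\ge K_2n$. Here $K_1$, and then $K_2$, are sufficiently large constants. With high probability:
\begin{enumerate}
\item[a)] if $\eta\le h^{3/2}$ and $m\le n^{1+(\log\varphi-\epsilon)/\log\log n}$, AIRLS converges to zero;
\item[b)] if $\eta\le h^{3/2}$ and $m\ge n^{1+(\log\varphi+\epsilon)/\log\log n}$, its limit has exactly $r$ active columns and $\|UV^T-X_0\|_F=O(h)$;
\item[c)] if $\eta=\lambda^{1/3}$, the conclusion of b) holds with no further condition on $m$.
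\end{enumerate}}
\noindent{\it Proof:} With high probability (\ref{rip}) holds with $\delta\le C\sqrt{dn/m}$ \cite{cp}. The two determinants in Assumption 1b) are polynomials in $\cA$ that do not vanish at $\cA=0$, so they are almost surely nonzero.

Split each $A_j$ into its component along $X_0$ and the orthogonal remainder. The remainders are independent of $b$. Hence $Y=\sum_jb_jA_j$ has the law of
\[
\langle b,\cA(X_0)\rangle X_0+\frac{\|b\|_2}{\sqrt m}\big(G-\langle G,X_0\rangle X_0\big),
\]
with $G$ independent of $(b,\cA(X_0))$. With high probability the total coefficient of $X_0$ is $1+O(h)$, and $\|b\|_2^2=1+\varsigma^2+o(1)$. So $\nu\asymp h$, $\sigma\asymp1$, $\rho\asymp\sqrt{m/n}$ and $\|Y_{[r]}-X_0\|_F=O(h)$, and Assumption 2 holds. Parts a) and b) follow from Theorem 1 and Corollary 1. In part c), $\theta=K_1^{2/3}h$ and $\nu+e\le Ch$, so Theorem 2 applies.

\section{Conclusion}
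For well-conditioned signals of fixed rank in spread-out noise, with small smoothing and a weight above the noise level, the rank returned by randomly initialized AIRLS is decided by comparing two time scales. The coupling of the factors in the weights sets the lifetime of a column, and it places the golden ratio in both the detection threshold and the sample complexity. Raising the smoothing constant to $\lambda^{1/3}$ removes this loss and adds nothing to the cost of an iteration.

Theorem 1 is asymptotic, and we have not estimated its constants. It does not cover a growing number of columns, matrix completion or nonnegative factors. Weights with $1/K<\lambda/\nu^{3/2}<K$ are covered by neither Theorem 1 nor Proposition 1. We also give no bound on the number of iterations needed to remove the surplus columns after the signal has been captured.

\section*{Appendix}
\subsection*{Proof of Lemma 1}
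\emph{Descent and convergence.} Let $M=(V^TV+\lambda D_{(U,V)})^{-1}$ and $|H|^2=\mathrm{tr}(HM^{-1}H^T)$. By (\ref{rip}) and the concavity of the square root,
\begin{equation}\label{major}
f(U+H,V)\le f(U,V)+\langle\nabla_Uf,H\rangle+\tfrac{1+\delta}2|H|^2 .
\end{equation}
The update of $U$ is $H=-(\nabla_Uf)M$, so it lowers $f$ by at least $\frac{1-\delta}2|H|^2$. The same holds for $V$.

Since $f$ is coercive, the iterates $x_k=(U_k,V_k)$ are bounded, and so are $M$ and $M^{-1}$. Hence there are $c_1,c_2>0$ with
\[
f(x_k)-f(x_{k+1})\ge c_1\|x_{k+1}-x_k\|_F^2,\qquad \|\nabla f(x_k)\|_F\le c_2\|x_{k+1}-x_k\|_F .
\]
For a real analytic function, a bounded sequence with these properties converges \cite{ama}. Our $f$ is analytic because $\eta>0$. The second inequality shows that the limit is stationary.

\emph{Saddles are unstable.} Let $\cT$ be the map $x_k\mapsto x_{k+1}$. Let $x$ be a stationary point whose Hessian $\mathcal H$ has a negative eigenvalue, and put $q(z)=\frac12\langle z,\mathcal Hz\rangle$. The differential $\cT'(x)$ applies the same two preconditioned block steps to $q$. By the second-order part of (\ref{major}), the argument above gives
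\[
q(\cT'(x)z)\le q(z)-c_3\|\mathcal Hz\|_F^2\le q(z)-c_4|q(z)|
\]
for some $c_3,c_4>0$. Starting from $q(z)<0$, the value $|q|$ grows geometrically. So $\cT'(x)$ has an eigenvalue of modulus greater than one.

\emph{Unstable points attract a null set.} Let $\mathcal R$ be an analytic self-map of a connected open set, with Jacobian determinant not identically zero. Then preimages of null sets under $\mathcal R$ are null.

Let $x$ be a fixed point at which $\mathcal R'(x)$ has spectral radius greater than one. Split the space into the invariant subspaces $\mathcal E_+$ and $\mathcal E_-$ of the eigenvalues with modulus $>1$ and $\le1$. For some $\varepsilon>0$ and suitable norms, $\mathcal R'(x)$ expands $\mathcal E_+$ by at least $1+4\varepsilon$ and has norm at most $1+\varepsilon$ on $\mathcal E_-$. Use the maximum of the two norms, and take a ball around $x$ on which $\mathcal R-\mathcal R'(x)$ is $\varepsilon$-Lipschitz.

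Consider two orbits that stay in this ball. If their difference were larger in $\mathcal E_+$ than in $\mathcal E_-$, it would remain so and would grow by a factor at least $1+3\varepsilon$ per step, which is impossible. So the points whose orbits stay in the ball form a Lipschitz graph over a subset of $\mathcal E_-$, a null set. Countably many such balls cover all unstable fixed points. Taking preimages, the points whose orbits converge to one of them form a null set.

\emph{The Jacobian.} In case b) of Assumption 1, take $\mathcal R=\cT$. At $U=0$, $V=[I_d\ 0]^T$, the derivative of the first update with respect to $U$ is
\[
H\mapsto(\cI-\cA^*\cA)(HV^T)\,VM,
\]
which is invertible by assumption. The second update is treated in the same way. Each update is thus a local diffeomorphism almost everywhere, and so is $\cT$.

In case a), the first update depends only on $\pi(U,V)=(V,w)$, where $w=(w_1,\dots,w_d)$. Write $\cT=\psi\circ\pi$ and take $\mathcal R=\pi\circ\psi$ on $\R^{n\times d}\times(0,\infty)^d$. At corresponding fixed points, $\cT'$ and $\mathcal R'$ have the same nonzero eigenvalues. Also, $\pi$ is a submersion almost everywhere. It therefore suffices to check the Jacobian of $\mathcal R$.

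This map is the composition of $(V,w)\mapsto(U^+,w^+)$ and its analogue with $Y^T$, where
\[
U^+=YV\big(V^TV+\lambda\,\mathrm{diag}(w)^{-1}\big)^{-1},\qquad (w_i^+)^2=\|u_i^+\|_2^2+\|v_i\|_2^2+\eta^2 .
\]
We may replace the output coordinate $w_i^+$ by $\|v_i\|_2^2$. After rescaling, as $V\to0$ the resulting map converges in $C^1$ to the columnwise map $(v,w)\mapsto(wYv/\lambda,\|v\|_2^2)$. Since $Y$ is invertible, this has a smooth inverse wherever $v\ne0$. So the Jacobian is not identically zero.

\subsection*{Proof of Lemma 2}
Put $R=B-X=\cA^*(b-\cA(X))$. Stationarity means that
\[
Rv_i=\frac\lambda{w_i}u_i,\qquad R^Tu_i=\frac\lambda{w_i}v_i .
\]
So an active $z_i=(u_i,v_i)$ is an eigenvector of $\left[\begin{smallmatrix}0&R\\R^T&0\end{smallmatrix}\right]$ with eigenvalue $\lambda/w_i$, and $(u_i,-v_i)$ is an eigenvector with eigenvalue $-\lambda/w_i$. Hence $\langle u_i,u_j\rangle=\langle v_i,v_j\rangle$ for all $i,j$, and $z_i\perp z_j$ if $w_i\ne w_j$.

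If $i\ne j$ and $w_i=w_j$, rotate columns $i$ and $j$ of both factors by a common angle. This leaves $X$ unchanged, and the second derivative of $f$ along the rotation is $-2\lambda\langle z_i,z_j\rangle^2/w_i^3$. So again $z_i\perp z_j$. This proves 1), and 2) follows from $B=X+R$.

Since $x_i\le g(x_i)\le\|B\|$, we have $\|X\|_F\le\sqrt d\|B\|$. By (\ref{op}), $\|B\|\le s_1(Y)+\delta\sqrt d\|B\|$, so $\|B\|\le2s_1(Y)$. This gives 3).

Finally, placing $t(u,v)$ in an inactive column changes $f$ by
\[
t^2\Big(\frac{\lambda}{2\eta}\big(\|u\|_2^2+\|v\|_2^2\big)-u^TRv\Big)+O(t^4),
\]
which gives 4).

\subsection*{Proof of Lemma 3}
With $\bar W=W_t/\lambda$,
\begin{equation}\label{wood}
M_t=\bar W-\bar WZ_t^T(I+Z_t\bar WZ_t^T)^{-1}Z_t\bar W .
\end{equation}
The matrix $\bar W$ is $1$-Lipschitz in $(Z_{t-1},Z_t)$ and has norm at most $\zeta_{t-1}+\zeta_t+1$. The inverse in (\ref{wood}) has norm at most one. So on the convex set $\{\zeta_{t-1},\zeta_t\le\zeta\}$, the matrix $M_t$ is $C(1+\zeta)^C$-Lipschitz, and the step $(Z_{t-1},Z_t)\mapsto(Z_t,Z_{t+1})$ is $C\sigma(1+\zeta)^C$-Lipschitz. Only the first two steps involve $Z_{-1}$ or $Z_0$. Therefore, on $\cG_t$, each entry of $S_t$ is a Lipschitz function of the initialization, with constant
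\[
L_t=C^{t+1}(1+c)^C\sigma^t .
\]

Negating the initialization negates every $Z_t$. So $\cG_t$ is symmetric, and each entry of $S_t$ is odd on it. Extend such an entry to an $L_t$-Lipschitz function on the whole space, and take the odd part of the extension. The result is $L_t$-Lipschitz, has mean zero, and agrees with the entry on $\cG_t$. By Gaussian concentration, its absolute value exceeds $cL_t\sqrt{(\log n)/n}$ with probability at most $2/\sqrt n$. A union bound over the $rd$ entries and over $t\le\log n$ completes the proof.

\subsection*{Proof of Lemma 4}
\emph{Step 1: sizes.} Since $\Lambda\ge1$ and $\Delta_n\to\infty$, we have $L\to\infty$ and, for large $n$, $\log n\le2L\log_\varphi L$. Hence $\log\log n=o(L)$, and
\[
\tau\le\frac{\log n}{2\log\sigma}+1\le\frac{\log n}{2L}+2,
\qquad
\Lambda\varphi^\tau\le CL\varphi^{-\Delta_n}=o(L).
\]
For a sufficiently large constant $C_1$, put
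\[
\Gamma=\lambda^{C_1\varphi^\tau}\log n .
\]
Then $\Gamma\to\infty$ and $\lambda\le\Gamma=\sigma^{o(1)}$.

Let $\widetilde N_0$ consist of rows $r+1,\dots,\lfloor n/2\rfloor$ of $Z_0$. By the law of large numbers, with high probability
\begin{equation}\label{init}
\zeta_{-1},\zeta_0\le2\sqrt d\,c,\qquad s_d(\widetilde N_0)\ge c/2 .
\end{equation}

\emph{Step 2: upper bounds.} Take $C_0=4\kappa\sqrt d$. Whenever $\zeta_{t-1},\zeta_t\le C_0$, (\ref{rec}) and (\ref{basic}) give, for large $K$,
\begin{equation}\label{noise}
N_{t+1}=(\Sigma_2N_t+J_t)M_t,\qquad \|J_t\|_F\le C/\sigma,\qquad \|M_t\|\le\tfrac12 .
\end{equation}
Work on the events of (\ref{init}) and Lemma 3. Induction on $t$ gives $\|N_t\|_F\le C_0/2$ for $0\le t\le\tau$, together with
\begin{equation}\label{upper}
\|S_t\|_F\le\Gamma a_t\qquad(0\le t\le\tau).
\end{equation}
Indeed, for $t<\tau$ we have $\Gamma a_t\le\Gamma\sigma^{-0.1}\le1$. So $\zeta_t\le C_0$, and both (\ref{noise}) and Lemma 3 apply to the next step.

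Call an initialization \emph{good} if it satisfies (\ref{init}) and (\ref{upper}). It is good with high probability. By the same induction, every good initialization has $\|N_t\|_F\le C_0/2$ for $0\le t\le\tau$ and $\zeta_t\le C_0$ for $t<\tau$.

\emph{Step 3: the columns are still alive at time $\tau$.} Fix a good initialization. Put
\[
\mu_t=s_d(M_t),\qquad \omega_t=\frac c4\,\kappa^{-t}\mu_0\cdots\mu_{t-1},\qquad \omega_{-1}=\omega_0 .
\]
We prove by induction that
\begin{equation}\label{alive}
s_d(N_t)\ge\omega_t\ge\lambda^{-C\varphi^t}\qquad(0\le t\le\tau).
\end{equation}
The case $t=0$ follows from (\ref{init}). Suppose that (\ref{alive}) holds up to some $t<\tau$. Each diagonal entry of $W_t$ is at least the norm of the corresponding column of $Z_{t-1}$, and of $Z_t$. So it is at least $\omega_{t-1}$, and
\[
\mu_t\ge\frac1{C_0^2+\lambda/\omega_{t-1}}\ge\frac{\omega_{t-1}}{C\lambda},
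\qquad
\omega_{t+1}\ge\frac{\omega_t\omega_{t-1}}{C_2\lambda}
\]
for a constant $C_2$. The numbers $y_j=\log(C_2\lambda/\omega_j)$ thus satisfy $y_{j+1}\le y_j+y_{j-1}$ for $0\le j\le t$, and $y_{-1}=y_0\le C\Lambda$. Hence $y_{t+1}\le C\Lambda\varphi^{t+1}$, which is the second inequality in (\ref{alive}).

By (\ref{noise}), $N_{t+1}$ differs from $\Sigma_2^{t+1}N_0M_0\cdots M_t$ by at most $C/\sigma$. By Assumption 2 and (\ref{init}), the $d$th singular value of the latter matrix is at least $2\omega_{t+1}$. Since $\omega_{t+1}\ge\sigma^{-o(1)}$, the first inequality follows for large $n$.

In particular, $s_d(N_\tau)\ge1/\Gamma$ and $\mu_0\cdots\mu_{\tau-1}\ge1/\Gamma$. Since all the factors are at most one, each of them is at least $1/\Gamma$.

\emph{Step 4: the signal part is not degenerate.} Fix $Z_{-1}$ and $N_0$, and compare two good initializations that differ only in $S_0$. Mark the second run with primes, and put
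\[
p_t=\|S_t-S_t'\|_F,\qquad q_t=\|Z_t-Z_t'\|_F+\|Z_{t-1}-Z_{t-1}'\|_F .
\]
Let $t<\tau$. By (\ref{wood}), $M_t$ and $E_tZ_tM_t$ each differ by at most $Cq_t$ between the runs. Moreover,
\[
\Sigma_1S_tM_t-\Sigma_1S_t'M_t'=\Sigma_1(S_t-S_t')M_t+\Sigma_1S_t'(M_t-M_t'),
\]
and $\|\Sigma_1S_t'\|_F\le\kappa\Gamma\sigma^{0.9}$ by (\ref{upper}). Therefore
\[
p_{t+1}\ge\sigma\mu_tp_t-C\Gamma\sigma^{0.9}q_t,\qquad q_{t+1}\le p_{t+1}+Cq_t .
\]
We have $q_0=p_0$ and $\sigma\mu_t\ge\sigma/\Gamma$. For large $n$, induction gives $q_t\le2p_t$ and $p_{t+1}\ge\frac12\sigma\mu_tp_t$. Since $2^\tau\le\Gamma$, we obtain
\[
p_\tau\ge\sigma^\tau\Gamma^{-2}p_0 .
\]

So, on good initializations, the map $S_0\mapsto S_\tau$ has an inverse with Lipschitz constant $\Gamma^2\sigma^{-\tau}$. The density of $S_0$ is at most $(C\sqrt n)^{rd}$. For any Borel set $\mathcal S\subset\R^{r\times d}$, it follows that
\[
\Pr\{\text{good and }S_\tau\in\mathcal S\}\le(C\Gamma^2/a_\tau)^{rd}\,\mathrm{vol}(\mathcal S).
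\]
Take $\mathcal S=\{S:\|S\|_F\le\Gamma a_\tau,\ s_r(S)\le\vartheta a_\tau\}$. Some row of such an $S$ is within $\sqrt r\,\vartheta a_\tau$ of the span of the other rows, and this span is a proper subspace of $\R^d$. So $\mathrm{vol}(\mathcal S)\le C\vartheta(\Gamma a_\tau)^{rd}$. With $\vartheta=\Gamma^{-3rd-1}$, the probability is at most $C/\Gamma\to0$. Since $\vartheta=\sigma^{-o(1)}$, the lemma follows.

\subsection*{Proof of Lemma 5}
We first find $t\in\{\tau,\tau+1\}$ such that
\begin{equation}\label{ready}
\begin{gathered}
s_r(S_t)\ge\sigma^{0.1-o(1)},\qquad \|N_t\|_F\le\sigma^{o(1)},\qquad W_t\succeq\sigma^{-o(1)}I,\\
\zeta_t\le\sigma^{1.1+o(1)},\qquad \zeta_{t-1}\le\sigma^{0.1+o(1)} .
\end{gathered}
\end{equation}
By definition, $\sigma^{-0.1}<a_\tau\le\sigma^{0.9}$. The bound on $W_t$ holds for both values of $t$, because every column of $Z_\tau$ has norm at least $s_d(N_\tau)$. If $a_\tau\ge\sigma^{0.1}$, then $t=\tau$ works by Lemma 4.

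Otherwise $\zeta_\tau\le\sigma^{0.1+o(1)}$, and $\|E_\tau Z_\tau\|_F\le1$ by (\ref{basic}). Also
\[
\|M_\tau\|\le s_d(N_\tau)^{-2}\le\sigma^{o(1)},\qquad
s_d(M_\tau)\ge\big(\zeta_\tau^2+\lambda\|W_\tau^{-1}\|\big)^{-1}\ge\sigma^{-0.2-o(1)} .
\]
Then (\ref{rec}) gives $s_r(S_{\tau+1})\ge\sigma^{0.7-o(1)}$, $\|S_{\tau+1}\|_F\le\sigma^{1.1+o(1)}$ and $\|N_{\tau+1}\|_F\le\sigma^{o(1)}$. So $t=\tau+1$ works.

Let $w_i$ be the entries of $W_t$. The factor $Z_{t+1}$ minimizes
\[
\Psi(P)=\tfrac12\|PZ_t^T\|_F^2-\langle Y+E_t,PZ_t^T\rangle+\frac\lambda2\sum_i\frac{\|P_i\|_2^2}{w_i}
\]
over $P\in\R^{n\times d}$ with columns $P_i$. By (\ref{basic}) and (\ref{ready}), $\|E_t\|\le\sigma^{0.2+o(1)}$.

Let $P$ have $\Sigma_1(S_tS_t^T)^{-1}S_t$ as its first $r$ rows, and zeros elsewhere. Then $\|P\|_F\le\sigma^{0.9+o(1)}$ and
\[
\|PZ_t^T-Y_{[r]}\|_F\le\|P\|_F\|N_t\|_F=o(\sigma).
\]
The last term of $\Psi(P)$ is at most $\sigma^{1.8+o(1)}$. Consequently
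\[
\Psi(Z_{t+1})\le\Psi(P)=-\tfrac12\|Y_{[r]}\|_F^2+o(\sigma^2).
\]

Put $X=Z_{t+1}Z_t^T$, which is the new estimate or its transpose. Since $0\preceq Z_tM_tZ_t^T\preceq I$, we have $\|X\|_F\le\sqrt d\,\|Y+E_t\|\le C\sigma$. If $z_i$ is the $i$th column of $Z_{t+1}$, the new value of $w_i$ is at most $w_i+\|z_i\|_2^2/(2w_i)$. So the new cost is at most
\begin{equation}\label{newcost}
\Psi(Z_{t+1})+\tfrac\delta2\|X\|_F^2+\sqrt d\,\|E_t\|\,\|X\|_F+\lambda\sum_iw_i .
\end{equation}
The last three terms are $o(\sigma^2)$. This proves (\ref{low}), and by Lemma 1 the cost does not increase afterwards.

\subsection*{Proof of Theorem 1}
We use the normalization $\nu=1$.

\emph{Part a).} Here $c\le\sqrt\sigma$. With high probability $\zeta_{-1},\zeta_0\le2\sqrt d\,c$ and $s_d(Z_0)\ge c/2$, and we work on this event. A constant $C_0\ge2\sqrt d$, independent of $K$, is fixed in Step 3.

\emph{Step 1: an absorbing region.} Suppose that at some time
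\begin{equation}\label{absorb}
\zeta_{t-1},\zeta_t\le C_0\min\Big\{\sqrt\sigma,\ \frac{\lambda}{\sqrt K\sigma}\Big\}.
\end{equation}
By (\ref{basic}), $\|Y+E_t\|\le C\sigma$ and $\|M_t\|\le C/(\sqrt K\sigma)$. For large $K$ this gives $\zeta_{t+1}\le\zeta_t/2$. So (\ref{absorb}) persists, and the iterates tend to zero.

If $\lambda\ge\sqrt K\sigma^{3/2}$, then (\ref{absorb}) already holds at $t=0$. We may therefore assume the opposite. Since $\lambda\ge K$, this gives $\lambda\le\sigma^3$, and so $\Lambda\le3L$.

\emph{Step 2: the signal arrives too late.} Let $F_1=F_2=1$, $F_{t+1}=F_t+F_{t-1}$ be the Fibonacci numbers, and put
\[
\beta_t=\max\{\lambda^{-(F_t-1)/2},\ 1/\sigma\}.
\]
This sequence is nonincreasing, $\beta_1=\beta_2=1$, and
\begin{equation}\label{fib}
\lambda^{-1/2}\beta_t\beta_{t-1}\le\beta_{t+1}.
\end{equation}
Let $T\ge2$ be the first index with $\beta_{T-1}=1/\sigma$. Since $L/\Lambda\ge1/3$,
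\[
T\le\log_\varphi(L/\Lambda)+C\le CL .
\]
For large $n$, the definition of $\Delta_n$ gives
\[
\tfrac12\log n=L\big(\log_\varphi(L/\Lambda)+|\Delta_n|\big)\ge L\,(T-C+|\Delta_n|).
\]
In particular $T\le\log n$ and $\log\log n\le CL+\log(1+|\Delta_n|)$.

Now work also on the event of Lemma 3. If $t\le T$ and the initialization lies in $\cG_t$, then
\[
\log\frac{\|\Sigma_1S_t\|_F}{c}\le TL+CL+\tfrac12\log\log n-\tfrac12\log n
\le-L\big(|\Delta_n|-C\big)+\log(1+|\Delta_n|).
\]
So, for large $n$, under the same conditions,
\begin{equation}\label{silent}
\|\Sigma_1S_t\|_F\le c\,\sigma^{-3}\le\sigma^{-2}\min\{c,1/c\}.
\end{equation}

\emph{Step 3: Fibonacci decay.} By (\ref{rec}),
\begin{equation}\label{onestep}
\zeta_{t+1}\le\big((1+\|E_t\|)\zeta_t+\|\Sigma_1S_t\|_F\big)\|M_t\| .
\end{equation}
The initialization lies in $\cG_0=\cG_1$, so (\ref{silent}) holds for $t=0,1$.

At $t=0$ we have $\|E_0\|\le C$, because $c^2\le\sigma$. Also $\|M_0\|\le4/c^2$, and $\|M_0\|\le C$ if $c\le1$. So $\zeta_1\le C\min\{c,1/c\}$.

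At $t=1$ we then have $\|E_1\|\le C$ and $\|M_1\|\le C\max\{c,1\}$. So $\zeta_2\le C$. Choose $C_0\ge2\sqrt d$ so that $\zeta_1,\zeta_2\le C_0$.

We claim that $\zeta_t\le C_0\beta_t$ for $1\le t\le T$. Suppose this holds up to some $t$ with $2\le t<T$. Then the initialization lies in $\cG_t$. Combining (\ref{basic}), (\ref{silent}), (\ref{onestep}) and (\ref{fib}),
\[
\zeta_{t+1}\le C\beta_t\Big(\frac{\beta_{t-1}}\lambda+\frac1{K\sigma}\Big)\le\frac C{\sqrt K}\,\beta_{t+1}\le C_0\beta_{t+1}
\]
for large $K$. This proves the claim. Hence $\zeta_{T-1},\zeta_T\le C_0/\sigma$, which implies (\ref{absorb}).

\emph{Part b).} By Lemmas 1, 4 and 5, with high probability the iterates converge to a second-order point that satisfies (\ref{low}). Let $X=UV^T$ and $B=\cB(X)$. Lemma 2 gives $\|X\|_F\le C\sigma$ and $\|B-Y\|\le C$. Since $\delta\le\kappa/\sigma$ and $\|Y-Y_{[r]}\|=1$,
\[
f(U,V)\ge\tfrac12\|X-Y_{[r]}\|_F^2-\tfrac12\|Y_{[r]}\|_F^2-C\sigma .
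\]
With (\ref{low}), this gives $\|X-Y_{[r]}\|_F=o(\sigma)$. So $s_r(X)\ge\sigma/2$ for large $n$, and at least $r$ columns are active.

Because $\lambda=\sigma^{o(1)}$, we have $\eta\le1$. Writing $y=\sqrt{2x+\eta^2}$, for all $x\ge0$,
\[
g(x)=\frac{y^2-\eta^2}2+\frac\lambda y\ge\frac32\lambda^{2/3}-\frac12\ge K^{2/3}.
\]
On the other hand, $s_{r+1}(B)\le1+\|B-Y\|\le C<K^{2/3}$ for large $K$. By Lemma 2, exactly $r$ columns are active, and they are the leading singular pairs of $B$. Therefore
\[
\|B-X\|\le\max\{s_{r+1}(B),\ \lambda/\sqrt\sigma\}\le C,
\]
and $\|X-Y_{[r]}\|\le C$. This difference has rank at most $2r$, so its Frobenius norm is also at most $C$.

\subsection*{Proof of Proposition 1}
Normalize $\nu=1$. With high probability, $\zeta_{-1},\zeta_0\le C$, $s_d(V_0)\ge1/2$ and $\|YV_0\|_F\ge1/C$. Put $P=YV_0(V_0^TV_0)^{-1}$ and $Q=\|PV_0^T\|_F^2$. Then $Q\ge\|YV_0\|_F^2/\|V_0\|^2\ge1/C$, $\langle Y,PV_0^T\rangle=Q$ and $\|P\|_F^2\le4Q$.

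The bound (\ref{newcost}) holds for any update. Apply it to the first one, with $\delta=0$ and $E_0=0$, and compare with $P$. For large $K$,
\[
f(U_1,V_0)\le-\tfrac12Q+C\lambda Q+C\lambda<0 .
\]
By Lemma 1 the cost of the limit is also negative, whereas $f(U,V)>0$ whenever $UV^T=0$.

\end{document}
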